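# On the Speed of Quasi-Central Path Following at Minimizers without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Argaez and Tapia guide a primal-dual Newton method by the quasi-central path, which omits the equation $\nabla_x\ell=0$. We show that this omission can change the order of convergence at cusps, where no Lagrange multipliers exist. Consider an ordinary (cubic) cusp of a polynomial program. No sequence, however generated, converges to it R-linearly if complementarity tends to zero and $\nabla_x\ell$ tends to zero along the segments joining the iterates. The Argaez–Tapia algorithm does converge to it R-linearly, provided it starts near the central path, reduces the perturbation by a factor close to one, and uses a narrow neighborhood.

For Problem 13 of Hock and Schittkowski, started with a nonnegative constraint residual, we find the best possible orders for damped Newton steps. The order is geometric for the distance to the solution and $k^{-2}$ for the KKT residual. It is $k^{-1}$ if the residual bounds the perturbation and must satisfy an Armijo condition.

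**Key words:** Interior-point method, quasi-central path, nonexistence of multipliers, rate of convergence.

## 1 Introduction

The method of Argaez and Tapia [4] reduces its perturbation parameter once the iterate is nearly feasible and nearly centered. It does not test the gradient of the Lagrangian. Its predecessor, due to El-Bakry, Tapia, Tsuchiya and Zhang [7], forces the whole KKT residual down at every step.

One experiment in [4] stands out. On Problem 13 of [10], the residual-based method still has residual $3.21\cdot10^{-2}$ after 100 iterations, whereas the quasi-central method stops after 26. The solution of that problem is the cusp of Kuhn and Tucker [12]. It has no multipliers, so the convergence theory of [4] does not apply. Is there a theorem behind this experiment? Can ignoring one of the KKT equations improve the order of convergence?

We give three results.

1. **A lower bound for all methods** (Section 3). Suppose the data are polynomial and a single constraint is responsible for the absence of multipliers (Definition 2.2). If complementarity tends to zero and $\nabla_x\ell$ tends to zero along the steps, then the primal iterates converge R-sublinearly. For Newton steps and quadratic data, it suffices that the KKT residual tend to zero at the iterates.
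2. **Linear convergence of the quasi-central algorithm** (Section 4). This holds on a class of points that contains every ordinary cusp (Definition 2.3) and the apex of a second-order cone written as a quadratic constraint. The result is local, and it needs a reduction factor near one and a narrow neighborhood. The linesearch and penalty parameters are arbitrary.
3. **Exact orders for Problem 13** (Section 5). The lower bounds hold from every interior start with $h(x_0)\ge0$ and involve only the iterates.

The closest earlier work is that of Andreani, Martínez, Santos and Svaiter [3] and Andreani, Martínez and Santos [2]. They give examples in which Newton–Lagrange iterates approach a minimizer while the gradient of the Lagrangian does not tend to zero. Our first result shows that, on a whole class of problems, a failure of this kind somewhere along the steps is the price of linear convergence for any method.

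Slow convergence to critical multipliers [11] and boundedness of interior-point multipliers [8] concern problems that do have multipliers. Without a constraint qualification, Hinder and Ye [9] bound the number of barrier iterations needed to reach an approximate Fritz John point by a power of the inverse tolerance. Their bound is global; ours is local and logarithmic.

Several of our tools are borrowed. Lower bounds that count the segments of a polygonal path are used for linear programming in [1]. Weighted principal parts come from singularity theory [5]. The affine invariance of Newton's method, and the warning that residual norms can cause excessive damping, are central themes of [6].

## 2 The problem and the algorithm

### 2.1 Newton sequences

We consider

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge0, \tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are $C^\infty$. Write $v=(x,y,z)$ and

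$$\ell(v)=f(x)+y^Th(x)-z^Tx,\qquad F(v)=(\nabla_x\ell(v),\,h(x),\,XZe),\qquad \hat e=(0,0,e).$$

Here $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $e$ is the vector of ones. A point is *interior* if $(x,z)>0$. Norms are Euclidean, and $C$ denotes a constant that may change from line to line. The Newton step for the perturbation $\mu\ge0$ solves

$$F'(v)\Delta v=\mu\hat e-F(v). \tag{2.2}$$

**Definition 2.1** *A Newton sequence is a sequence of interior points with $v_{k+1}=v_k+\alpha_k\Delta v_k$, where $\alpha_k\in(0,1]$ and $\Delta v_k$ solves (2.2) at $v_k$ for some $\mu_k\ge0$.*

### 2.2 The quasi-central algorithm

The merit function of [4] is $M_\mu=\ell+\rho\Phi_\mu$, and its measure of centrality is $\Theta_\mu$, where

$$\Phi_\mu=\tfrac12\|h\|^2+x^Tz-\mu\sum_i\ln(x_iz_i),\qquad \Theta_\mu=\|h\|^2+\sum_i\frac{(x_iz_i-\mu)^2}{x_iz_i}.$$

The quasi-central points are those with $\Theta_\mu=0$. By (2.2), the derivative of $\Phi_\mu$ along $(\Delta x,\Delta z)$ is $-\Theta_\mu$.

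**Algorithm 2.1** Choose an interior $v$, numbers $\mu,\hat c>0$ and $\rho\ge0$, and $\sigma,\gamma,\beta,p,\tau\in(0,1)$. Repeat the following steps.

1. Solve (2.2).
2. Let $\hat\alpha$ be the steplength to the boundary of $(x,z)\ge0$. Put $\tilde\alpha=\min(1,\tau'\hat\alpha)$ for some $\tau'\in[\tau,1)$.
3. Put $\hat\rho=(\nabla_x\ell^T\Delta x-x^T\Delta z)/\Theta_\mu(v)$ and $\rho\leftarrow\max(\rho,\hat\rho+\hat c)$.
4. Take the first $\alpha$ among $\tilde\alpha,p\tilde\alpha,p^2\tilde\alpha,\dots$ for which
$$M_\mu(x+\alpha\Delta x,\,y,\,z+\alpha\Delta z)\le M_\mu(v)-\beta\alpha(\rho-\hat\rho)\Theta_\mu(v).$$
5. Set $v\leftarrow v+\alpha\Delta v$. If now $\Theta_\mu(v)\le\gamma\mu$, set $\mu\leftarrow\sigma\mu$.

This is Algorithm 5.1 of [4], with a geometric choice of perturbations and a monotone penalty update. The steps taken with one value of $\mu$ form an *inner loop*.

### 2.3 Points without multipliers

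Fix a feasible $x^*$. Let $B=\{i:x_i^*=0\}$ and let $N$ be its complement. Let $J(x)$ have the columns $\nabla h_1(x),\dots,\nabla h_m(x)$ and $-e_i$, $i\in B$. With $\pi=(y,z_B)$, put

$$r(x,\pi)=\nabla f(x)+J(x)\pi=\nabla_x\ell(v)+\sum_{i\in N}z_ie_i .$$

**Definition 2.2** *The point $x^*$ is simply irregular if there are an index $j$ and a number $c_0>0$ such that*

- (a) *column $j$ of $J(x^*)$ is a linear combination of the other columns;*
- (b) *$\|r(x,\pi)\|\ge c_0$ whenever $\|x-x^*\|\le c_0$ and $\pi_j=0$.*

Such a point has no multipliers. A sufficient condition is

$$\dim\ker J(x^*)=1,\qquad \nabla f(x^*)\notin\operatorname{range}J(x^*). \tag{2.3}$$

Indeed, take for $j$ a column that occurs in the linear dependence. The other columns are independent, so the distance from $\nabla f(x)$ to their span is continuous and positive at $x^*$.

**Definition 2.3** *The point $x^*$ is an ordinary cusp if the following hold, with all derivatives taken at $x^*$.*

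- (C1) *$B\ne\emptyset$, and $\ker J$ is spanned by a vector $(y^\circ,z_B^\circ)$ with $z_B^\circ>0$.*
- (C2) *Let $\phi=y^{\circ T}h-z_B^{\circ T}x_B$. The restriction of $\nabla^2\phi$ to $E=\ker J^T$ is positive semidefinite, and its null space is spanned by a vector $\dot x$ with $\nabla f^T\dot x=1$.*
- (C3) *$\chi:=\nabla^3\phi[\dot x,\dot x,\dot x]+3\nabla^2\phi[\dot x,\ddot x]<0$, where $\ddot x_B=0$ and $\nabla h^T\ddot x=-\nabla^2h[\dot x,\dot x]$.*

The vector $\ddot x$ exists because $y^{\circ T}\nabla^2h[\dot x,\dot x]=0$. It is unique modulo $E$, so $\chi$ is well defined. An ordinary cusp satisfies (2.3).

**Example 2.1** With a slack variable, Problem 13 reads

$$\text{minimize }(x_1-2)^2+x_2^2\quad\text{subject to}\quad h(x)=(1-x_1)^3-x_2-x_3=0,\quad x\ge0. \tag{2.4}$$

Its solution $(1,0,0)$ is an ordinary cusp, with $y^\circ=-1$, $z_B^\circ=(1,1)$, $\dot x=-e_1/2$ and $\chi=-3/4$.

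**Example 2.2** Write $x=(x_1,e+u,x_n)$ and let $0<\|c\|<1$. Consider

$$\text{minimize } x_1+c^Tu\quad\text{subject to}\quad x_1^2-\|u\|^2-x_n=0,\quad x\ge0. \tag{2.5}$$

The solution $(0,e,0)$ is the apex of a second-order cone, and it satisfies (2.3).

## 3 The cost of controlling the gradient of the Lagrangian

### 3.1 Arbitrary sequences

Throughout this section $x^*$ is simply irregular, and $\{v_k\}$ is any sequence with $x_k\to x^*$. Put

$$\varepsilon_k=\max_{v\in[v_k,v_{k+1}]}\|\nabla_x\ell(v)\|+\|X_kz_k\|+\|X_{k+1}z_{k+1}\|.$$

**Lemma 3.1** *There is $c_1>0$ such that $|\pi_j|\,\|x-x^*\|\ge c_1$ whenever $\|x-x^*\|\le c_0$ and $\|r(x,\pi)\|\le c_0/2$.*

**Proof.** By (a) there is $\pi^\circ\in\ker J(x^*)$ with $\pi_j^\circ=1$. Applying (b) to $\pi-\pi_j\pi^\circ$ gives

$$c_0\le\|r(x,\pi)\|+|\pi_j|\,\|J(x)\pi^\circ\|\le c_0/2+C|\pi_j|\,\|x-x^*\|.\qquad\diamond$$

Thus one multiplier must grow. To limit its growth, we prolong each step until that multiplier vanishes.

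**Theorem 3.1** *Let $f$ and $h$ be polynomial, and put $d=\max(2,\deg f-1,\deg h)$. If $\varepsilon_k\to0$, there are $c,C>0$ such that, for all large $k$,*

$$\|x_k-x^*\|\ge c\,\exp\Big(-C\sum_{i<k}\big(\varepsilon_i^{1/d}+\|x_{i+1}-x_i\|\big)\Big). \tag{3.1}$$

*Consequently*

$$\|x_k-x^*\|^{1/k}\to1\qquad\text{and}\qquad\limsup_k\,k^d\big(\varepsilon_k+\|x_k-x^*\|\big)>0 .$$

**Proof.** The function

$$g_k(s)=r\big(x_k+s(x_{k+1}-x_k),\ \pi_k+s(\pi_{k+1}-\pi_k)\big)$$

is a polynomial of degree at most $d$. For large $k$ the components of $x_k$ indexed by $N$ are bounded away from zero. Hence $z_N=O(\varepsilon_k)$ at both ends of the segment, and therefore on all of it. It follows that $\|g_k\|\le C\varepsilon_k$ on $[0,1]$. Interpolation at $d+1$ fixed nodes gives

$$\|g_k(s)\|\le C\varepsilon_k\max(1,|s|)^d\qquad(s\in\mathbb R). \tag{3.2}$$

Let $Y_k$ be component $j$ of $\pi_k$. For large $k$ it is nonzero by Lemma 3.1. Put $\eta_k=Y_{k+1}/Y_k-1$.

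Suppose that $\|x_k-x^*\|\le c_0/2$ and $|\eta_k|>2\|x_{k+1}-x_k\|/c_0$. At $s=-1/\eta_k$, multiplier $j$ vanishes and the primal point is within $c_0$ of $x^*$. By (b) and (3.2),

$$c_0\le C\varepsilon_k\max(1,1/|\eta_k|)^d .$$

For small $\varepsilon_k$ this forces $|\eta_k|\le C\varepsilon_k^{1/d}$. So for all large $k$,

$$|\eta_k|\le C\big(\varepsilon_k^{1/d}+\|x_{k+1}-x_k\|\big).$$

Since $|Y_{k+1}|\le|Y_k|\exp|\eta_k|$, Lemma 3.1 yields (3.1).

The sum in (3.1) is $o(k)$, which gives the first consequence. If $\varepsilon_k+\|x_k-x^*\|=o(k^{-d})$, the sum is $o(\ln k)$. Then $\|x_k-x^*\|\ge k^{-o(1)}$, a contradiction. $\diamond$

For smooth data, a growth condition takes the place of the degree.

**Theorem 3.2** *Let $f$ and $h$ be $C^\infty$. If $x_k\to x^*$ R-linearly and $\|(y_k,z_k)\|$ grows at most exponentially, then $\varepsilon_k\not\to0$.*

**Proof.** Let $\|x_k-x^*\|=O(\theta^k)$ and $\|\pi_k\|=O(\Gamma^k)$, with $\theta<1<\Gamma$. Choose $d$ so that $\Gamma\theta^d<1$. On each bounded interval, $g_k^{(d+1)}=O(\Gamma^k\theta^{dk})$. So on such an interval $g_k$ differs by $o(1)$ from its Taylor polynomial of degree $d$.

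Suppose $\varepsilon_k\to0$. Interpolation then shows that $g_k\to0$ uniformly on bounded intervals. If $|\eta_k|$ were bounded away from zero on a subsequence, the value $s=-1/\eta_k$ would violate (b). Hence $\eta_k\to0$ and $|Y_k|^{1/k}\to1$. By Lemma 3.1 this contradicts R-linear convergence. $\diamond$

**Remark 3.1** The absence of multipliers alone is not enough for these theorems. Let $x=e+u\in\mathbb R^3$, $f=-u_3$, $h=(u_1u_3,u_2u_3)$ and $x^*=e$. There are no multipliers at $x^*$, and $F$ vanishes on the set

$$z=0,\qquad u_3=0,\qquad y_1u_1+y_2u_2=1.$$

This set contains the segments $(u_1-su_2,\,u_2;\ y_1,\,y_2+sy_1)$, $0\le s\le1$, and those with the indices exchanged. Start with $u_1/u_2$ equal to the golden ratio and alternate the two moves. Then $x_k\to x^*$ R-linearly with $\varepsilon_k=0$.

### 3.2 Newton sequences

Write $F_k=\|F(v_k)\|$.

**Corollary 3.1** *Let the data be polynomial, and let $\{v_k\}$ be a Newton sequence with $x_k\to x^*$ and $F_k\to0$. Assume one of the following:*

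- (i) *$d=2$;*
- (ii) *$\mu_k=O(F_k)$, and $\|\nabla_x\ell\|\le Cx^Tz$ on every segment $[v_k,v_{k+1}]$.*

*Then $\|x_k-x^*\|^{1/k}\to1$ and $\limsup_k k^d(F_k+\|x_k-x^*\|)>0$.*

**Proof.** Parameterize the segment by $[0,1]$. In case (i), $\nabla_x\ell$ is quadratic in the parameter. In case (ii), $x^Tz$ is. The two end values of this quadratic are $O(F_k+F_{k+1})$, and by (2.2) so is its derivative at $0$. Hence $\varepsilon_k=O(F_k+F_{k+1})$, and Theorem 3.1 applies. $\diamond$

A safeguard of type (ii) is part of the algorithm analyzed in [7].

## 4 Linear convergence of the quasi-central algorithm

### 4.1 Scalable points

Choose an invertible matrix $P$ whose rows $i\in B$ are $e_i^T$, an invertible $m\times m$ matrix $Q$, and weights $a_i>0$ and $b_j\ge1$. For $\lambda>0$ put

$$x_\lambda(\xi)=x^*+P^{-1}\operatorname{diag}(\lambda^{a_i})\,\xi,$$

$$f_\lambda(\xi)=\frac{f(x_\lambda(\xi))-f(x^*)}{\lambda},\qquad h_\lambda(\xi)=\operatorname{diag}(\lambda^{-b_j})\,Q\,h(x_\lambda(\xi)).$$

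**Definition 4.1** *The point $x^*$ is scalable if these choices can be made so that*

- *as $\lambda\downarrow0$, the functions $f_\lambda,h_\lambda$ converge in $C^3$ on compact sets to limits $f_0,h_0$;*
- *the problem of minimizing $f_0(\xi)-\sum_{i\in B}\ln\xi_i$ subject to $h_0(\xi)=0$ has a local minimizer at which the constraint gradients are independent and second-order sufficiency holds.*

In Example 2.2, give $x_1$ and $u$ weight 1, and give $x_n$ and the constraint weight 2. The limit problem reduces to minimizing

$$x_1+c^Tu-\ln x_1-\ln(x_1^2-\|u\|^2)$$

over the open cone. This function has compact level sets and a positive definite Hessian, so the apex is scalable.

**Proposition 4.1** *Every ordinary cusp is scalable.*

**Proof.** By (C1), $y^\circ\ne0$. Choose $Q$ with first row $y^{\circ T}$ and write $Qh=(h^I,h^{II})$, with $h^I$ scalar. By (C1), the gradients of $h^{II}$ and $x_B$ at $x^*$ form a basis of $\operatorname{range}J(x^*)$.

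Take as coordinates $s=x_B$ and $w=\nabla h^{II}(x^*)^T(x-x^*)$. Complete them by linear coordinates $(t,u)$ centered at $x^*$, so that $\dot x$ is the unit vector of the $t$-axis. Give $t,u,w,s$ the weights $1,\frac32,2,3$, and give $h^I,h^{II}$ the weights $3,2$.

We have $h^I=z_B^{\circ T}s+\phi$. The Taylor expansion of $\phi$ has no constant or linear terms, and by (C2) it has no terms in $t^2$ or $tu$. Hence $f_\lambda$ and $h_\lambda$ extend smoothly in $(\sqrt\lambda,\xi)$ to $\lambda=0$, with

$$f_0=t,\qquad h_0^{II}=w+\tfrac12t^2q_1,\qquad h_0^I=z_B^{\circ T}s+\tfrac12u^THu+t\,q_2^Tw+\tfrac16q_3t^3 .$$

Here $H$ is positive definite. The vector $\ddot x$ has $s=0$ and $w=-q_1$, so $\chi=q_3-3q_2^Tq_1$. Eliminating $w$ leaves the problem

$$\text{minimize } t-\sum_i\ln s_i\quad\text{subject to}\quad z_B^{\circ T}s+\tfrac12u^THu+\tfrac16\chi t^3=0 .$$

Its constraint gradient is nonzero. It has the stationary point

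$$t=3|B|,\qquad u=0,\qquad s_i=1/(Yz_i^\circ),$$

with multiplier $Y=-2/(\chi t^2)>0$. Tangent vectors $(t',u',s')$ satisfy $t'=\sum_i s_i'/s_i$. On them, by the Cauchy–Schwarz inequality, the Hessian of the Lagrangian satisfies

$$-\frac{2t'^2}{3|B|}+Yu'^THu'+\sum_i(s_i'/s_i)^2\ \ge\ Yu'^THu'+\tfrac13\sum_i(s_i'/s_i)^2 .$$

The right side is positive on nonzero tangent vectors. $\diamond$

### 4.2 The Newton step in scaled variables

Let $x^*$ be scalable. For $\hat v=(\xi,\hat y,\hat z)$ define $v=\Lambda_\lambda(\hat v)$ by

$$x=x_\lambda(\xi),\qquad y=Q^T\operatorname{diag}(\lambda^{1-b_j})\hat y,\qquad z_i=\lambda^{1-a_i}\hat z_i\ \ (i\in B),\qquad z_i=\lambda\hat z_i\ \ (i\in N).$$

The scaled products $\theta_i=x_iz_i/\lambda$ equal $\xi_i\hat z_i$ for $i\in B$ and $x_\lambda(\xi)_i\hat z_i$ for $i\in N$. The scaled Lagrangian is

$$\ell_\lambda:=\frac{\ell-f(x^*)}{\lambda}=f_\lambda+\hat y^Th_\lambda-\sum_i\theta_i .$$

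Put $W=\operatorname{diag}(P^{-T},Q,I)$ and $D_\lambda=\operatorname{diag}(\lambda^{a_i-1};\lambda^{-b_j};\lambda^{-1}I)$. Then

$$G_\lambda(\hat v):=(\nabla_\xi\ell_\lambda,\,h_\lambda,\,\theta)=D_\lambda WF(v).$$

We measure centrality by

$$R_\lambda(v):=G_\lambda(\hat v)-\hat e=D_\lambda W\big(F(v)-\lambda\hat e\big). \tag{4.1}$$

The maps $G_\lambda$ converge in $C^2$ on compact sets to a map $G_0$. The minimizer in Definition 4.1 gives a solution $\hat v^\circ$ of $G_0=\hat e$, with $\hat z_i=1/\xi_i$ on $B$ and $\hat z_i=1/x_i^*$ on $N$. Eliminating $\hat z$ from $G_0'(\hat v^\circ)$ leaves the KKT matrix of the limit problem, so $G_0'(\hat v^\circ)$ is nonsingular.

Choose a closed ball $V$ about $\hat v^\circ$ and a number $\bar\lambda\le1$ so that the following hold on $V$ for $0<\lambda\le\bar\lambda$:

$$\Lambda_\lambda(\hat v)\text{ is interior},\qquad \tfrac12\le\theta_i\le2,\qquad \|G_0'(\hat v^\circ)^{-1}G_\lambda'(\hat v)-I\|\le\tfrac12 .$$

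Then $G_\lambda$ is injective on $V$, with a uniformly Lipschitz inverse. After reducing $\bar\lambda$, the contraction principle gives a solution of $G_\lambda=\hat e$ in $V$, which tends to $\hat v^\circ$ as $\lambda\downarrow0$. Its image $v(\lambda)$ under $\Lambda_\lambda$ is a point of the central path. Define

$$\mathcal T_\lambda(\omega)=\{v\in\Lambda_\lambda(V):\|R_\lambda(v)\|\le\omega\}.$$

For $\omega>0$ this is a neighborhood of $v(\lambda)$. If $\bar\lambda$ and $\omega$ are small, its points have $\hat v$ in the ball concentric with $V$ of half the radius.

**Lemma 4.1** *There are $K,\bar\omega>0$ with the following property. Let $\lambda\le\bar\lambda$, $\ \omega,\delta\in[0,\bar\omega]$, $\ \alpha\in[0,1]$, $\ v\in\mathcal T_\lambda(\omega)$ and $\mu=(1-\delta)\lambda$. Then (2.2) has a unique solution, and with $v^+=v+\alpha\Delta v$:*

- (a) *$v\in\Lambda_\mu(V)$ and $\|R_\mu(v)-\delta\hat e\|\le K(\omega+\delta^2)$.*
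- (b) *Both $v^+$ and $(x^+,y,z^+)$ lie in $\Lambda_\lambda(V)$, and*
$$\|R_\lambda(v^+)-(1-\alpha)R_\lambda(v)+\alpha\delta\hat e\|\le K\alpha^2(\omega^2+\delta^2).$$
- (c) *$v^+\in\mathcal T_{\lambda^+}\big((1-\alpha/2)\omega+K\alpha^2\delta^2\big)$, where $\lambda^+=(1-\alpha\delta)\lambda$.*

**Proof.** By (4.1),

$$R_{\lambda'}(v)=D_{\lambda'}D_\lambda^{-1}\big(R_\lambda(v)+(1-\lambda'/\lambda)\hat e\big). \tag{4.2}$$

Both $D_{\lambda'}D_\lambda^{-1}$ and $\Lambda_{\lambda'}^{-1}\Lambda_\lambda$ are diagonal matrices whose entries are fixed powers of $\lambda'/\lambda$. This gives (a).

In scaled variables, (2.2) reads $G_\lambda'(\hat v)\Delta\hat v=-R_\lambda(v)-\delta\hat e$. Hence $\|\Delta\hat v\|\le C(\omega+\delta)$. Since $\hat v$ lies in the half ball, all the points in (b) and (c) have their scaled coordinates in $V$ when $\bar\omega$ is small. The second derivatives of $G_\lambda$ are uniformly bounded on $V$, so Taylor's theorem gives (b).

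By (b) and (4.2),

$$\|R_{\lambda^+}(v^+)\|\le(1+C\alpha\delta)\big((1-\alpha)\omega+C\alpha^2(\omega^2+\delta^2)\big).$$

For small $\bar\omega$ and large $K$, this gives (c). $\diamond$

### 4.3 Convergence theory

**Theorem 4.1** *Let $x^*$ be scalable. There is $\bar\delta>0$ such that the following holds. Let*

$$0<\delta\le\bar\delta,\qquad\sigma=1-\delta,\qquad0<\gamma\le\delta^4,\qquad0<\lambda\le\bar\lambda .$$

*Start Algorithm 2.1 with $v_0\in\mathcal T_\lambda(\delta^{3/2})$ and $\mu=\sigma\lambda$, the other parameters being arbitrary. Then the algorithm is well defined, and the number of steps in an inner loop is bounded independently of $\mu$.*

*In terms of the total number $k$ of Newton steps, $x_k-x^*$, $h(x_k)$ and $X_kz_k$ tend to zero R-linearly. The multipliers grow at most exponentially.*

**Proof.** Consider an inner loop with perturbation $\mu$ that begins in $\mathcal T_{\mu/\sigma}(\delta^{3/2})$. Let $R_i$ be the value of $R_\mu$ at its $i$th point, and let $R_i^c=\theta-e$ be the complementarity block. The constants in $O(\cdot)$ and $C$ depend only on the problem and its scaling.

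*The residuals decrease together.* By Lemma 4.1(a), $R_0=\delta\hat e+O(\delta^{3/2})$. We now apply the lemma with $\lambda=\mu$ and no reduction of the perturbation. Part (c) gives

$$\|R_{i+1}\|\le(1-\alpha_i/2)\|R_i\|. \tag{4.3}$$

Hence $\sum_i\alpha_i^2\|R_i\|^2\le2\|R_0\|^2$, and part (b) gives

$$R_i=\nu_iR_0+O(\delta^2),\qquad\nu_i=\prod_{l<i}(1-\alpha_l). \tag{4.4}$$

*The quasi-central test restores the initial situation.* Since $b_j\ge1$, we have $\|h\|\le C\mu\|R_i\|$. Therefore

$$\tfrac12\|R_i^c\|^2\le\Theta_\mu/\mu\le C\|R_i\|^2. \tag{4.5}$$

For small $\delta$ we have $\|R_0^c\|\ge\delta/2$, and so $\Theta_\mu>\gamma\mu$ at the first point. Thus $\Theta_\mu>\gamma\mu$ at every point from which a step is taken.

If the loop ends at its $i$th point, then $\|R_i^c\|\le\sqrt2\,\delta^2$. The complementarity block of (4.4) gives $\nu_i=O(\delta)$, and then all of (4.4) gives $\|R_i\|=O(\delta^2)$. For small $\delta$ the final point therefore lies in $\mathcal T_\mu(\delta^{3/2})$, as the next loop requires.

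*The steplengths are bounded below.* The derivatives of $\ell_\mu$ on $V$ and the scaled steps are uniformly bounded. So the numerator of $\hat\rho$ is $O(\mu)$, and $|\hat\rho|\le C/\gamma$. Hence $\rho$ never exceeds a fixed number $\bar\rho$. Lemma 4.1(b) also shows that $\tilde\alpha\ge\tau$.

Let $\psi(\alpha)$ be the left side of the test in Step 4. Up to an additive constant,

$$M_\mu/\mu=\ell_\mu+\rho\Big(\frac{\|h\|^2}{2\mu}+\sum_i(\theta_i-\ln\theta_i)\Big).$$

The function $h/\mu=Q^{-1}\operatorname{diag}(\mu^{b_j-1})h_\mu$ is uniformly bounded in $C^2$ on $V$. Therefore

$$|\psi''|\le C(1+\bar\rho)\mu\ \text{ on }[0,1],\qquad\psi'(0)=-(\rho-\hat\rho)\Theta_\mu\le-\hat c\gamma\mu .$$

The test accepts every $\alpha\in(0,1]$ with $\alpha\le\alpha_*:=2(1-\beta)\hat c\gamma/(C(1+\bar\rho))$. So each steplength is at least $p\min(\tau,\alpha_*)$.

*Conclusion.* By (4.3) and (4.5), each inner loop ends within a fixed number $L$ of steps. After $k$ steps the perturbation satisfies $\lambda\sigma^{k+1}\le\mu\le\lambda\sigma^{k/L}$, and $v_k\in\Lambda_\mu(V)$. The remaining assertions follow from the definition of $\Lambda_\mu$. $\diamond$

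**Corollary 4.1** *At an ordinary cusp, the runs described in Theorem 4.1 converge R-linearly, and $\nabla_x\ell$ does not tend to zero uniformly along their steps. If the data are polynomial, no sequence with $\varepsilon_k\to0$ has primal iterates converging R-linearly to the cusp.*

**Proof.** Combine Proposition 4.1 with Theorems 4.1, 3.2 and 3.1. $\diamond$

**Remark 4.1** A small KKT residual is cheap if it is demanded only at the end. Stop after the first inner loop with $\mu\le\epsilon/(2\sqrt n)$, which takes $O(\log(1/\epsilon))$ steps. Then take full Newton steps with this $\mu$. By Lemma 4.1(b) and (c), $R_\mu$ tends to zero quadratically, uniformly in $\mu$. Since $\|D_\mu^{-1}\|$ is at most a fixed power of $1/\mu$, another $O(\log\log(1/\epsilon))$ steps give $\|F\|\le\epsilon$.

## 5 Problem 13

### 5.1 Lower bounds

For (2.4) we need no information between the iterates. Write $t=1-x_1$.

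**Theorem 5.1** *Let $\{v_k\}$ be a Newton sequence for (2.4) with $h(x_0)\ge0$.*

- (i) *$t_k\ge(2/3)^kt_0>0$ for all $k$.*
- (ii) *If $F_k\to0$, then $t_{k+1}/t_k\to1$. In every case, $\limsup_k k^2F_k>0$.*
- (iii) *Suppose that, for a fixed $\beta\in(0,1)$ and all $k$,*
$$\mu_k\le F_k,\qquad F_{k+1}\le(1-\beta\alpha_k)F_k. \tag{5.1}$$
*Then $\limsup_k kF_k>0$. Moreover, once $F_k$ is below an absolute constant,*
$$t_{k+l}\ge t_k\exp\Big(-3\sqrt{(1+1/\beta)\,l\,F_k}\Big)\qquad(l\ge0). \tag{5.2}$$

Condition (5.1) holds for an Armijo search on $\|F\|^2$ with $\mu_k=\sigma_kx_k^Tz_k/n$ and $\sup_k\sigma_k<1$. By (5.2), such a method needs at least a constant times $1/F_k$ further steps to halve $t_k$.

**Proof.** We drop the index $k$ and mark the next iterate by $+$. Put $S=x_2+x_3$ and $\kappa=t^+/t-1$. If $h\ge0$, then $t^3\ge S>0$, and the linearized constraint gives

$$3t^3\kappa=-\alpha h+S^+-S>-h-S=-t^3 .$$

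So $\kappa>-1/3$, and $h^+=(1-\alpha)h+t^3\kappa^2(3+\kappa)\ge0$. Induction proves (i).

Put $Y=-y$ and $q=3Yt^2$. The components of $\nabla_x\ell$ are

$$g:=q-2-2t-z_1,\qquad2x_2+Y-z_2,\qquad Y-z_3 .$$

Suppose $F_k\le1/4$. Then $q\ge7/4$, and since $t<1$ we get $Y\ge7/12$. Hence $z_2,z_3\ge1/3$ and $S\le6F_k$, so

$$t_k^3\le7F_k. \tag{5.3}$$

From now on let $F_k$ and $F_{k+1}$ be below a small absolute constant. At both points we then have $t\le1/8$, $z_1\le2\|F\|$ and $7/4\le q\le3$.

Put $\zeta=Y^+/Y-1+2\kappa$. The first Newton equation reads

$$q\zeta=-\alpha g+2t\kappa+z_1^+-z_1 .$$

With $\psi=\alpha|g|+|z_1^+-z_1|$, this gives $|\zeta|\le\psi+|\kappa|/4$. Expanding $q^+=q(1+\zeta-2\kappa)(1+\kappa)^2$, we find

$$g^+=(1-\alpha)g-q\big[\kappa^2(3+2\kappa)-\zeta\kappa(2+\kappa)\big].$$

If $|\kappa|\ge4\psi$, then $|\zeta|\le|\kappa|/2$, and the bracket is at least $\kappa^2(2+3\kappa/2)\ge\kappa^2$. Otherwise $\kappa^2$ and the bracket are both $O(\psi^2)$. In either case

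$$\kappa^2\le(1-\alpha)g-g^++C\psi^2. \tag{5.4}$$

Since $\psi\le3(F_k+F_{k+1})$, it follows that $\kappa_k^2\le C(F_k+F_{k+1})$. Thus $F_k\to0$ implies $\kappa_k\to0$. If $F_k=o(k^{-2})$, then $\kappa_k=o(1/k)$ and $t_k\ge k^{-o(1)}$, contrary to (5.3). This proves (ii).

Now assume (5.1). The Newton equation for $x_1z_1$ is

$$x_1(z_1^+-z_1)=\alpha(\mu-x_1z_1)+z_1t\kappa .$$

It gives $\psi\le3\alpha F_k+F_k|\kappa|$. For small $F_k$ we therefore have $C\psi^2\le\alpha F_k+\kappa^2/2$, and (5.4) becomes

$$\tfrac12\kappa_k^2\le g_k-g_{k+1}+2\alpha_kF_k\le g_k-g_{k+1}+\tfrac2\beta(F_k-F_{k+1}).$$

Summing, we obtain $\sum_{i\ge k}\kappa_i^2\le4(1+1/\beta)F_k$. Since $\ln(1+\kappa)\ge-\frac32|\kappa|$ for $\kappa>-1/3$, the Cauchy–Schwarz inequality gives (5.2).

Finally, suppose $F_k=o(1/k)$. Taking $l=k$ in (5.2) gives $t_{2k}\ge(1-o(1))t_k$. Hence $t_{2^i}\ge2^{-o(i)}$, again contrary to (5.3). $\diamond$

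### 5.2 The orders are attained

Theorem 4.1, started on the central path, attains the geometric order in (i). The next result shows that the exponents in (ii) and (iii), and in Corollary 3.1(i), are also sharp.

**Proposition 5.1** *Each of the problems (2.4) and (2.5) has two Newton sequences starting on the central path with the following properties.*

- *The first has $F_k+\|x_k-x^*\|=O(k^{-2})$.*
- *The second satisfies (5.1) for some $\beta>0$ and has $F_k+\|x_k-x^*\|=O(k^{-1})$.*

**Proof.** In both problems all weights satisfy $a_i\ge1$, and the components of $P^{-T}\nabla_x\ell$ with $a_i>1$ are affine in $v$. These components vanish at a central point, and Newton steps keep them at zero. All other entries of $D_\lambda^{-1}$ are at most one. Hence, along the sequences,

$$\|F-\lambda\hat e\|\le C\|R_\lambda\|. \tag{5.5}$$

For the same reason, the remainder in Lemma 4.1(b) keeps its order when the scaling is removed.

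Start at $v(\lambda_0)$ with $\lambda_0$ small. Put $\mu_k=(1-\delta_k)\lambda_k$ and $\lambda_{k+1}=(1-\alpha_k\delta_k)\lambda_k$, where either

$$\alpha_k=1,\quad\delta_k=\sqrt{\lambda_k},\qquad\text{or}\qquad\alpha_k=\lambda_k,\quad\delta_k=\delta,$$

with $\delta$ small and fixed. The first choice gives $\lambda_k\le4/k^2$, and the second gives $\lambda_k\le1/(\delta k)$.

Let $\omega_k=4K\alpha_k\delta_k^2$. In both cases this is a constant multiple of $\lambda_k$. Since $\delta_k\le1/4$,

$$(1-\alpha_k/2)\omega_k+K\alpha_k^2\delta_k^2=(1-\alpha_k/4)\omega_k\le\omega_{k+1}.$$

By Lemma 4.1(c), $v_k\in\mathcal T_{\lambda_k}(\omega_k)$ for all $k$. With (5.5), this gives $F_k+\|x_k-x^*\|=O(\lambda_k)$.

For the second choice, $F(v_k)=\lambda_k\hat e+O(\delta^2\lambda_k)$. Lemma 4.1(b) then gives

$$F(v_{k+1})=(1-\alpha_k\delta)F(v_k)+O(\alpha_k\delta^2\lambda_k).$$

For small $\delta$, (5.1) follows with $\beta=\delta/2$. $\diamond$

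## 6 Summary and concluding remarks

At an ordinary cusp of a polynomial program, linear convergence is incompatible with driving complementarity and $\nabla_x\ell$ to zero along the steps. The quasi-central test avoids this obstruction. Near the central path it certifies a fixed accuracy in the scaled equations, and it does so without knowledge of the scaling. On Problem 13, an Armijo search on the residual is limited to order $1/k$, which is consistent with the slow progress reported in [4].

Theorem 4.1 is local, and it does not cover the aggressive perturbation updates and wide neighborhood used in the experiments of [4]. Whether those choices also give linear convergence at every ordinary cusp remains open.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2 (2018), 140–178.

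[2] R. Andreani, J. M. Martínez and L. T. Santos. Newton's method may fail to recognize proximity to optimal points in constrained optimization. *Math. Program.* 160 (2016), 547–555.

[3] R. Andreani, J. M. Martínez, L. T. Santos and B. F. Svaiter. On the behavior of constrained optimization methods when Lagrange multipliers do not exist. *Optim. Methods Softw.* 29 (2014), 646–657.

[4] M. Argaez and R. A. Tapia. On the global convergence of a modified augmented Lagrangian linesearch interior point Newton method for nonlinear programming. TR95-29, Rice University, 1995, revised 1997.

[5] V. I. Arnold. Normal forms of functions in neighbourhoods of degenerate critical points. *Russian Math. Surveys* 29 (1974), 10–50.

[6] P. Deuflhard. *Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms.* Springer, 2004.

[7] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya and Y. Zhang. On the formulation and theory of the Newton interior-point method for nonlinear programming. *J. Optim. Theory Appl.* 89 (1996), 507–541.

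[8] G. Haeser, O. Hinder and Y. Ye. On the behavior of Lagrange multipliers in convex and non-convex infeasible interior point methods. arXiv:1707.07327.

[9] O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. *Math. Oper. Res.* 49 (2024).

[10] W. Hock and K. Schittkowski. *Test Examples for Nonlinear Programming Codes.* Springer, 1981.

[11] A. F. Izmailov and M. V. Solodov. On attraction of linearly constrained Lagrangian methods and of stabilized and quasi-Newton SQP methods to critical multipliers. *Math. Program.* 126 (2011), 231–257.

[12] H. W. Kuhn and A. W. Tucker. Nonlinear programming. *Proc. Second Berkeley Symposium on Mathematical Statistics and Probability* (1951), 481–492.
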